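\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand*{\cost}[1]{\mathrm{cost}_{#1}}

\title{Swap Equilibria in Maximum Type-Distance\\ Schelling Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schelling games describe how residents who prefer similar neighbors distribute themselves over a graph. In the Maximum Type-Distance Game, types are real numbers and every resident pays the largest difference between her type and that of a neighbor. Bil\`o et al.\ (IJCAI 2023) proved that, on any connected graph $G=(V,E)$ and with the agents given in order of type, a breadth-first search yields a swap equilibrium in $O(|E|)$ time.

We give a simpler proof of this theorem. It fixes one worst neighbor of one of the two swapping agents and concludes with the triangle inequality. It needs neither the level structure of the search tree nor a separate analysis of the swaps that involve its root.
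\end{abstract}

\section{Introduction}
``One bad apple spoils the barrel'' sums up the attitude of a resident who judges her neighborhood by the person least like herself. \citet{BBD23} turned this attitude into a game-theoretic model of residential segregation, in which an agent's type is a number, such as her position on a political scale. Their central result is that, on every connected graph, one can efficiently place the agents so that no two of them both gain by trading homes.

The algorithm takes one sentence to state: put the agents, in order of type, on the nodes, in breadth-first order. Its analysis is considerably longer. In this paper, we reduce the analysis to one observation about the search and one chain of inequalities.

\subsection{Model}
We use the notation of \citet{BBD23}. Let $G=(V,E)$ be a connected simple undirected graph with $n\geq 2$ nodes, given by adjacency lists. The agents are $1,\dots,n$, and agent $i$ has a \emph{type} $t(i)\in[0,1]$. As in their paper, the agents are indexed so that $t(1)\leq\dots\leq t(n)$; ties are allowed.\footnote{Unsorted agents must first be sorted, which adds $O(n\log n)$ time both here and in the original theorem.} The \emph{type-distance} of agents $i$ and $j$ is $d(i,j)=|t(i)-t(j)|$.

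A \emph{strategy profile} $\sigma$ is a bijection from the agents to the nodes, and $N_i(\sigma)$ is the set of agents on the nodes adjacent to $\sigma(i)$. In the \emph{Swap Maximum Type-Distance Game (S-MDG)}, agent $i$ pays
\[
\cost{i}(\sigma)=\max_{j\in N_i(\sigma)} d(i,j).
\]
We write $\sigma_{ij}$ for the profile in which $i$ and $j$ have exchanged their nodes. An agent \emph{gains} from this swap if her cost strictly decreases. The profile $\sigma$ is a \emph{swap equilibrium (SE)} if no two agents both gain by swapping with each other.

\subsection{Related Work}
The segregation model of \citet{Sch71} was cast as a strategic game by \citet{CLM18}. When agents maximize their fraction of same-type neighbors, swap equilibria may fail to exist \citep{AEG21}.

Closest to our work is \citet{BBD23}. They show by a lexicographic potential that the S-MDG always has a SE, which gives no polynomial time bound, and then prove the linear-time construction as their Theorem~1. We know of no other proof of that theorem for arbitrary graphs.

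Two later papers treat special graph classes. \citet{Rod24} studies seat arrangements in which only the worst neighbor counts. He proves existence for symmetric preferences by a potential argument and gives a polynomial-time construction for one-dimensional preferences on paths and cycles. \citet[Theorem~2.3]{HLSW26} show that sorted coalition structures are swap stable; here the graph is a disjoint union of cliques.

The property of breadth-first search that we use is standard. It is essentially the three-vertex condition of \citet{CK08}, and it appears in \citet{BBD23} as property~(p1). We justify it where it is needed, so no cited result enters our proofs.

\subsection{Our Contribution}
We give a simpler proof of Theorem~1 of \citet{BBD23}, with the same hypotheses and the same running time. The algorithm is theirs. So is the observation that, for swaps not involving the root of the search, the agent of larger index can gain only if her worst neighbor has a still larger index.

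What we add is that the triangle inequality finishes the argument from there, with no need to ask which neighbor determines the other agent's cost. Moreover, the observation extends to the root simply because the first two nodes are adjacent. This removes the longest part of the original proof. Table~\ref{tab:overview} compares the two arguments.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.44\textwidth}p{0.28\textwidth}@{}}
\toprule
 & \citet{BBD23} & This paper\\
\midrule
Search & tree levels, two properties of non-tree edges, property (p1) & nodes are scanned in order of discovery\\
\addlinespace
Neighbors & leftmost and rightmost neighbors of both agents & one neighbor of each agent\\
\addlinespace
Root & a separate cost analysis, with subcases for the partner's level & nodes $1$ and $2$ are adjacent\\
\addlinespace
Final step & deduce which extreme neighbor sets each cost, then compare them & the triangle inequality\\
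\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:overview}
\end{table}

The proof has two byproducts. In the constructed profile, if the agent of larger index gains from a swap, then her partner loses at least as much (Corollary~\ref{cor:loss}). Also, connectivity can be weakened to the absence of isolated nodes (Corollary~\ref{cor:components}).

\section{Existence and Construction of Equilibria}
A \emph{breadth-first search (BFS)} keeps a list of nodes, which initially holds only a start node, and \emph{scans} the nodes in list order. When a node is scanned, it \emph{discovers} those of its neighbors that are not yet listed, and these are appended. On a connected graph, this lists all nodes in $O(n+|E|)=O(|E|)$ time.

\begin{theorem}[\citealp{BBD23}]\label{thm:main}
For the S-MDG on any connected graph, with the agents indexed in order of type, a SE can be computed in $O(|E|)$ time.
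\end{theorem}

\begin{proof}
Run a BFS from any node, name the nodes $1,\dots,n$ in list order, and let $\sigma$ put agent $i$ on node $i$. Let $i<j$ and suppose that $j$ gains by swapping with $i$. We show that $i$ loses. Choose a neighbor $k$ of $j$ with $d(j,k)=\cost{j}(\sigma)$. Neighbors who swap remain neighbors, so $k\neq i$.

Assume that $k<j$. Then node $i$ has a neighbor $h\leq k$. Indeed, for $i=1$ take $h=2$, and otherwise take the node that discovered $i$: node $i$ is listed before $j$, and $j$ is listed at the latest when $k$ is scanned. After the swap, $j$ is next to $h$ and pays at least $d(j,h)\geq d(j,k)$, so she does not gain, a contradiction.

Hence $i<j<k$, and
\begin{equation}\label{eq:chain}
\cost{i}(\sigma)\leq d(i,j)+\cost{j}(\sigma_{ij})<d(i,j)+d(j,k)=d(i,k)\leq\cost{i}(\sigma_{ij}).
\end{equation}
The first step is the triangle inequality, as every old neighbor of $i$ is either $j$ or a new neighbor of $j$. The last step holds as $k$ is a new neighbor of $i$. Thus $i$ loses, and $\sigma$ is a SE.
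\end{proof}

This completes the proof of the theorem. We now record the two byproducts.

\begin{corollary}\label{cor:loss}
Let $\sigma$ be the profile constructed above and let $i<j$. If $j$ gains by swapping with $i$, then
\[
\cost{i}(\sigma_{ij})-\cost{i}(\sigma)\geq\cost{j}(\sigma)-\cost{j}(\sigma_{ij}).
\]
\end{corollary}

\begin{proof}
The two sides of the strict inequality in \eqref{eq:chain} differ by exactly $\cost{j}(\sigma)-\cost{j}(\sigma_{ij})$.
\end{proof}

The bound is tight. On a four-node path carrying the types $0,0,0,1$ in this order, a swap of agents $1$ and $3$ lowers the cost of agent $3$ by one and raises that of agent $1$ by one.

\begin{corollary}\label{cor:components}
Theorem~\ref{thm:main} also holds for disconnected graphs without isolated nodes.
\end{corollary}

\begin{proof}
Search the components one after another. Since $n\leq 2|E|$, this takes $O(|E|)$ time. Only the choice of $h$ changes, and only when $i$ is the start node of a component. In that case no edge joins a node before $i$ to the node $j>i$. Together with $k\neq i$, this gives $k>i$, so the neighbor $h=i+1$ of $i$ satisfies $h\leq k$.
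\end{proof}

For a disjoint union of cliques, this argument shows that every partition of the agents into consecutive groups of size at least two is swap stable. This is the maximum-distance case of \citet[Theorem~2.3]{HLSW26}.

\section{Conclusion}
The breadth-first placement is stable for two reasons. An agent can gain by moving to an earlier node only if she escapes a neighbor of higher type, and the agent who takes her place is at least as far from that neighbor, by a margin that the triangle inequality turns into a loss. Our argument concerns only this placement. It does not bound the length of sequences of improving swaps from an arbitrary initial profile.

\end{document}
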